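# Probing with Empty McCormick Objects: Constructions and Lower Bounds for Exactly Convex Relaxation Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract** The extended McCormick rules of Ye and Scott remain finite and convex on empty objects. They therefore supply a *residual*: a convex, monotone measure of infeasibility. This paper asks how tightly, and with how many evaluations of a Lipschitz residual, relaxations can be refined by an operator that is exactly convex and monotone on all arguments. We work in exact arithmetic, and measure the tolerance $\varepsilon$ against the convex set described by the normalized residual. When one variable is probed, a derivative-free recursion attains the best possible refinement to tolerance $\varepsilon$ with $\lceil 2\log_2(1/\varepsilon)\rceil+3$ evaluations. No constraint qualification is needed, and no deterministic method improves this count by more than a constant factor. When $d$ of the $n$ variables are probed jointly, $(C\log(2d/\varepsilon))^{3d}$ evaluations suffice, and a randomized construction succeeds with high probability using a number polynomial in $n$ and $1/\varepsilon$. These two operators have Lipschitz constant $O(1/\varepsilon)$, which is optimal in order for $n\ge2$. In contrast, a deterministic black-box method composed of individually monotone stages needs at least $(6\varepsilon)^{-d}$ evaluations.

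**Keywords** McCormick relaxations · Empty objects · Relaxation refinement · Implicit functions · Oracle complexity

## 1 Introduction

McCormick's technique [7] propagates bounds and relaxation values through the operations that define a function. Ye and Scott [15] extended it to *empty* objects, in which the convex and concave values may cross. They also introduced *relaxation refinement operators*, which tighten an object using constraints while preserving convexity and concavity on the whole parameter domain. Their example, Algorithm 1 of [15], rearranges linear equations one at a time. It can leave an input unchanged even when only one point of that input is feasible.

Empty objects suggest a stronger procedure. Fix a variable at a trial value, propagate the constraints, and observe how empty the result is. We call this *probing*. The amount of emptiness is a convex function of the trial value and the input jointly, and the smallest trial value that produces no emptiness is a valid lower bound. The question is how well this bound can be approximated with finitely many probes, given that the approximation must itself be convex and monotone in the input.

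Earlier methods meet part of this requirement. The iterations of Stuber, Scott and Barton [13] and of Wechsung et al. [14] give convex relaxations after finitely many steps, but need not approach the bound just described. Cao and Khan [3] define relaxations of implicit functions by minimizing a variable subject to relaxed constraints. This is the bound we aim for, and theirs is the closest earlier work. However, its convexity is a property of the exact optimal value.

Fast root finders and line searches for convex functions are well studied [1,10,16], but truncating such a solver can destroy convexity in the parameter. For example, one Newton step from $t=0$ on $\max(v-t,(1-t)/2)$ returns $1$ if $v<1/2$ and returns $v$ if $v>1/2$. One can instead linearize the constraints on a fixed grid, but the size of the grid is exponential in the total number of variables.

This paper shows that exact convexity is compatible with fast convergence. The main construction is the recursion

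$$t_{k+1}=t_k+2^{k-2}f(t_k)^2,$$

where $f$ measures the violation found by a probe and the square is continued linearly for large arguments. Its individual steps are not monotone, yet every iterate is convex and monotone in the input. For a residual normalized to be 1-Lipschitz, we obtain the following evaluation counts.

| Probed variables | Construction | Lower bound for deterministic methods |
|---|---|---|
| $1$ | $\lceil2\log_2(1/\varepsilon)\rceil+3$ (Theorem 1) | $\log_{12}(1/(2\varepsilon))$ (Theorem 4) |
| $d\le n$ | $(C\log(2d/\varepsilon))^{3d}$ (Theorem 2); $\mathrm{poly}(n,1/\varepsilon)$ with randomization (Theorem 3) | $(6\varepsilon)^{-d}$ if built from monotone stages (Theorem 6) |

The operators in [15] are validated by checking each operation and appealing to closure under composition. The table shows that, for black-box refinement, this route is much more restrictive than the definition it serves.

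Several ingredients are borrowed. Probing is related to shaving in constraint programming [6], and setting the two relaxation values of a variable equal is the flattening used in [12]. The product of value and slope is Radzik's measure of progress for Newton's method [11]; see also [1]. Geometrically growing steps were used for gradient descent in [5], and Gaussian smoothing is standard [9]. Theorem 4 adapts the resisting-oracle argument of [8]. The new element is the preservation of exact convexity and monotonicity at these costs.

Definitions are given in §2. Sections 3 and 4 treat one and several probed variables, §5 proves the lower bounds, and §6 concludes.

## 2 Residuals and Tight Bounds

A McCormick object is a tuple $\mathcal X=(\mathbf x^{\rm L},\mathbf x^{\rm U},\mathbf x^{\rm cv},\mathbf x^{\rm cc})$ with $\mathbf x^{\rm L}\le\mathbf x^{\rm U}$. The conditions on a refinement operator in [15, Definition 24] only compare objects with the same interval part, and our operators leave that part unchanged. We therefore fix it, omit components of zero width, and scale it to $X=[0,1]^n$. An object is then an arbitrary vector

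$$w=(\mathbf x^{\rm cv},-\mathbf x^{\rm cc})\in\mathbb R^{2n},\qquad \operatorname{Encl}(w)=\{x\in X:w\le(x,-x)\}.$$

Let $S\subset X$ be the set of points satisfying the constraints. In these coordinates, a map $I:\mathbb R^{2n}\to\mathbb R^{2n}$ is a relaxation refinement operator when:

1. its components are convex (coherent concavity);
2. its components are nondecreasing (coherent inclusion monotonicity);
3. $\operatorname{Encl}(I(w))\supset S\cap\operatorname{Encl}(w)$ for all $w$.

Lipschitz constants refer to the maximum norm $\|\cdot\|_\infty$ unless stated otherwise. We write $z_+=\max(z,0)$ and assume $0<\varepsilon<1$.

**Definition 1** A *residual* for $S$ is a convex, nondecreasing, 1-Lipschitz function $r:\mathbb R^{2n}\to\mathbb R$ with $r(x,-x)\le0$ for all $x\in S$.

**Remark 1** For constraints $\mathbf g\le\mathbf 0$, one may take $\max_j g_j^{\rm cv}$, computed by the extended rules and divided by a Lipschitz constant. One may also run an existing Lipschitz refinement operator and scale the largest difference between its convex and concave outputs.

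For fixed interval parts, the rules of [15] for Cut, addition, multiplication and intersection are Lipschitz. The composition rule becomes Lipschitz if the univariate relaxations are continued affinely outside their intervals. This does not change its values on nonempty objects.

Suppose that the variables $x_1,\dots,x_d$ are probed, where $1\le d\le n$. For $y\in\mathbb R^d$, let $w[y]$ be obtained from $w$ by setting $x_j^{\rm cv}=x_j^{\rm cc}=y_j$ for $j\le d$.

**Definition 2** With $l_j=\max(x_j^{\rm cv},0)$ and $u_j=\min(x_j^{\rm cc},1)$, the *violation* of the probe $y$ is

$$f(w,y)=r(w[y])_++\max_{j\le d}\max(l_j-y_j,\;y_j-u_j,\;0).\tag{1}$$

The function $f$ is nonnegative, jointly convex, 3-Lipschitz, and nondecreasing in $w$. It costs one evaluation of $r$. If $x\in S\cap\operatorname{Encl}(w)$ and $y=(x_1,\dots,x_d)$, then $w[y]\le(x,-x)$, and hence

$$f(w,(x_1,\dots,x_d))=0.\tag{2}$$

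**Definition 3** A *bound* is a convex nondecreasing function $\ell:\mathbb R^{2n}\to\mathbb R$ such that $\ell(w)\le x_1$ for all $x\in S\cap\operatorname{Encl}(w)$. It is *$\varepsilon$-tight* if, whenever $\ell(w)\le1$, some $y\in\mathbb R^d$ satisfies

$$f(w,y)\le\varepsilon\quad\text{and}\quad y_1\le\ell(w)+\varepsilon.$$

Replacing $x_1^{\rm cv}$ by $\max(x_1^{\rm cv},\ell(w))$ gives a map with properties 1–3, and hence a relaxation refinement operator. Its output is empty if $\ell(w)>1$. By permuting and reflecting variables, all $2d$ relaxation values can be refined at $2d$ times the cost.

**Remark 2** Take $d=n$. Definition 3 then says that the bound reaches the set $\{x\in\operatorname{Encl}(w):r(x,-x)\le0\}$ up to the tolerance $\varepsilon$. No operator that knows only $r$ may remove a point of this set, since all of it may be feasible. The tolerance concerns the value of the residual, and not the distance to the possibly nonconvex set $S$.

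## 3 Probing a Single Variable

### 3.1 The Doubling Iteration

Define

$$\gamma(z)=\begin{cases}z^2,&0\le z\le1,\\2z-1,&z\ge1,\end{cases}\qquad b_k=2^{k/2-1}.$$

The function $\gamma$ is convex and nondecreasing, with $\gamma'(z)=2\min(z,1)$ and $\gamma(z)\ge2z-1$. We state the main lemma with a general parameter $v$, because it is used again in §4.

**Lemma 1** *Let $h:\mathbb R^m\times\mathbb R\to[0,\infty)$ and $a:\mathbb R^m\to\mathbb R$ be convex. Suppose that the right derivative of $h(v,\cdot)$ is at least $-1$ on $[a(v),\infty)$ and is nonnegative on $[a(v)+1,\infty)$. Define*

$$t_0(v)=a(v),\qquad t_{k+1}(v)=t_k(v)+\gamma\big(b_kh(v,t_k(v))\big).\tag{3}$$

*Then, for every $k\ge0$:*

1. *$t_k$ is convex, and is nondecreasing in each coordinate of $v$ in which both $h$ and $a$ are nondecreasing;*
2. *if $t^*\ge a(v)$ and $h(v,t^*)=0$, then $t_k(v)\le t^*$;*
3. *$2b_kh(v,t_k(v))\le1+t_{k+1}(v)-a(v)$.*

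*Proof* Fix $v$. Write $h_k=h(v,t_k)$, and let $s_k\ge0$ be the negative part of the right derivative of $h(v,\cdot)$ at $t_k$. We first show that

$$2b_{k+1}^2h_{k+1}s_{k+1}\le1,\qquad k\ge0.\tag{4}$$

This is clear if $s_{k+1}=0$. That case occurs whenever $b_kh_k\ge1$, since then $t_{k+1}\ge a(v)+1$. It is also clear if $h_k=0$, since then $h_{k+1}=0$. In the remaining case the step has length $b_k^2h_k^2>0$, and the subgradient inequality at $t_{k+1}$ gives

$$h_k\ge h_{k+1}+s_{k+1}b_k^2h_k^2\ge2b_kh_k\sqrt{h_{k+1}s_{k+1}}.$$

Thus $4b_k^2h_{k+1}s_{k+1}\le1$, which is (4).

Now consider the jointly convex function $\Phi_k(v,t)=t+\gamma(b_kh(v,t))$. Its right derivative in $t$ at $t_k$ is at least

$$1-2b_k\min(b_kh_k,1)s_k.$$

For $k\ge1$ this is nonnegative by (4). For $k=0$ it is nonnegative because $b_0=1/2$ and $s_0\le1$. Consequently,

$$t_{k+1}(v)=\Phi_k(v,t_k(v))=\min\{\Phi_k(v,t):t\ge t_k(v)\}.\tag{5}$$

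The first two claims follow from (5) by induction. If $t_k$ is convex, then (5) minimizes a jointly convex function over the sections of a convex set, so $t_{k+1}$ is convex. If $v'$ is obtained by increasing one of the specified coordinates, then $t_k(v')\ge t_k(v)$, and

$$t_{k+1}(v)\le\Phi_k(v,t_k(v'))\le\Phi_k(v',t_k(v'))=t_{k+1}(v').$$

If $t_k(v)\le t^*$, then $t_{k+1}(v)\le\Phi_k(v,t^*)=t^*$. The third claim follows from $\gamma(z)\ge2z-1$ and $t_k\ge a$. □

Identity (5) explains why the recursion works. Each step carries the iterate far enough that the next, more aggressive step is the exact solution of a convex program.

**Theorem 1** *Let $d=1$ and $K=\lceil2\log_2(1/\varepsilon)\rceil+3$. Apply (3) with $v=w$, $h=f$ and $a=l_1$. For every residual, $\ell=t_K$ is an $\varepsilon$-tight bound, computed with $K$ evaluations of the residual.*

*Proof* The first term of (1) is 1-Lipschitz in $y$. The second is nondecreasing for $y\ge l_1$, and has right derivative $1$ for $y\ge l_1+1$, because $l_1+1\ge u_1$. Hence Lemma 1 applies. Its first two conclusions and (2) show that $\ell$ is a bound.

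Suppose that $\ell(w)\le1$. Since $l_1\ge0$, the third conclusion gives

$$f(w,t_{K-1})\le1/b_{K-1}=2^{(3-K)/2}\le\varepsilon.$$

Moreover, $t_{K-1}\le\ell(w)$. □

**Remark 3** The count is independent of $n$, and the relaxed feasible set may be empty or have no interior. At a regular root the iteration has the rate of bisection. Indeed, suppose that $t^*\ge l_1$, $f(w,t^*)=0$, and $f(w,t)\ge\sigma(t^*-t)$ on $[l_1,t^*]$ for some $\sigma>0$. Then $s_k\ge\sigma$ whenever $t_k<t^*$, so (4) gives $0\le t^*-t_k\le2^{1-k}/\sigma^2$ for $k\ge1$. The iteration does not use $\sigma$.

### 3.2 A Probing Example

Consider $x_1+x_2=1$ and $x_1-x_2=0$ on $[0,1]^2$. The only solution is $(1/2,1/2)$. Every rearrangement of either equation maps $[0,1]$ onto itself, so Algorithm 1 of [15] leaves the full box unchanged, however often it is repeated.

Intersect the two expressions $\mathcal X_1$ and $1-\mathcal X_1$ for $x_2$. Half the difference between the resulting convex and concave values is the residual

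$$r(w)=\tfrac12\big[\max(x_1^{\rm cv},1-x_1^{\rm cc})-\min(x_1^{\rm cc},1-x_1^{\rm cv})\big].$$

Here $r(w[t])=|t-1/2|$. Let $x_1^{\rm cv}=p\in[0,1/2]$ and $x_1^{\rm cc}=1$. On the quadratic branch of $\gamma$, the substitution $z_k=1-2^{k-1}(1/2-t_k)$ turns (3) into $z_{k+1}=z_k^2$. Since $z_k\in[0,1]$, the iteration stays on that branch, and

$$t_k(p)=\frac12-2^{1-k}\left[1-\Big(\frac34+\frac p2\Big)^{2^k}\right].$$

Every iterate is convex and increasing in $p$, and its error is at most $2^{1-k}$. Nevertheless, for $k\ge3$ the map taking $t_k$ to $t_{k+1}$ is decreasing on $[p,1/2-2^{1-k})$. For $p<1/2$, every probe produces an empty object even though the input contains a feasible point. Replacing these objects by NaN would discard the information that drives the iteration.

## 4 Probing Several Variables

For general $d$, define

$$W(w)=\min_{y\in[0,1]^d}\Big[y_1+\frac2\varepsilon f(w,y)\Big],\qquad\Lambda=\frac7\varepsilon.\tag{6}$$

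The bracket is jointly convex, $\Lambda$-Lipschitz, and nondecreasing in $w$.

**Lemma 2** *We have $W(w)\le x_1$ for all $x\in S\cap\operatorname{Encl}(w)$. If a number $\ell$ satisfies $W(w)-\varepsilon\le\ell\le1$, then some $y$ has $f(w,y)\le\varepsilon$ and $y_1\le\ell+\varepsilon$.*

*Proof* The first claim follows from (2). For the second, take a minimizer in (6). Both terms in the bracket are nonnegative, and their sum is at most $\ell+\varepsilon\le2$. □

It therefore suffices to approximate a partial minimum from below by a convex monotone function. We will control Lipschitz constants with the following standard fact.

**Lemma 3** *If $A:\mathbb R^m\to\mathbb R$ is convex and $A(v)\le C+L\|v\|_\infty$ for all $v$, then $A$ is $L$-Lipschitz.*

*Proof* For $s\ge1$, convexity gives $A(v+z)-A(v)\le[A(v+sz)-A(v)]/s$. Let $s\to\infty$. □

### 4.1 Deterministic Elimination

Two nested doubling iterations eliminate one variable. The inner iteration tests a proposed minimum value, and the outer iteration raises that value.

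**Lemma 4** *Let $F:\mathbb R^m\times\mathbb R\to\mathbb R$ be convex and 1-Lipschitz, let $V(v)=\min_{t\in[0,1]}F(v,t)$, and let $0<\eta<1$. There is a convex 1-Lipschitz function $A$ with $V-\eta\le A\le V$, each value of which is computed with $O(\log^3(2/\eta))$ evaluations of $F$. It is nondecreasing in each coordinate of $v$ in which $F$ is nondecreasing.*

*Proof* Apply Lemma 1 with parameter $(v,\theta)$, starting value $0$, and

$$h(v,\theta,t)=(F(v,t)-\theta)_++(t-1)_+.$$

Choose $K=O(\log(2/\eta))$ with $3/(2b_{K-1})\le\eta$, and put $E(v,\theta)=(t_K(v,\theta)-1)_+$. This function is convex and has the required monotonicity in $v$. It also satisfies

$$\theta\ge V(v)\ \Rightarrow\ E(v,\theta)=0,\qquad E(v,\theta)\le1\ \Rightarrow\ \theta\ge V(v)-\eta.\tag{7}$$

The first implication is conclusion 2 of Lemma 1, applied at a minimizer. For the second, the Lipschitz property gives $V(v)-\theta\le h(v,\theta,t)$ for all $t\ge0$. If $t_K\le2$, conclusion 3 bounds the right side at $t_{K-1}$ by $\eta$.

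Let $L_k$ be the Lipschitz constant of $t_k$ in $\theta$. Then $L_0=0$ and $L_{k+1}\le L_k+2b_k(1+2L_k)$. Hence

$$L_K\le\Gamma:=\prod_{k<K}(1+4b_k)=2^{O(K^2)}.$$

Now apply Lemma 1 in the variable $\theta$ to $E/\Gamma$, starting from $a(v)=F(v,0)-1$. Since $a\le V\le a+1$, the hypotheses follow from (7). The iterates $\theta_k$ are convex, have the required monotonicity, and satisfy $\theta_k\le V\le a+1$. Conclusion 3 then gives $E(v,\theta_k)\le\Gamma/b_k$.

Choose $K'=O(K^2)$ with $b_{K'}\ge\Gamma$, and set $A=\theta_{K'}$. By (7), $A\ge V-\eta$. The number of evaluations is $1+KK'$. Finally, $V$ is 1-Lipschitz and $A\le V$, so Lemma 3 applies. □

**Theorem 2** *There is an absolute constant $C$ such that, for every residual and every $d\le n$, an $\varepsilon$-tight bound with Lipschitz constant at most $7/\varepsilon$ can be computed deterministically with at most $(C\log(2d/\varepsilon))^{3d}$ evaluations.*

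*Proof* Divide the bracket in (6) by $\Lambda$. Eliminate $y_d,\dots,y_1$ in turn using Lemma 4 with $\eta=\varepsilon/(d\Lambda)$. Each output satisfies the hypotheses for the next elimination. The errors add and the evaluation counts multiply. After multiplying by $\Lambda$, we obtain a convex, nondecreasing, $\Lambda$-Lipschitz function between $W-\varepsilon$ and $W$. Apply Lemma 2. □

### 4.2 Randomized Elimination

To remove the exponential dependence on $d$, we run a finite-difference descent on a smoothed objective and average the observed values. The weights are chosen so that the direct contribution of each evaluation outweighs its influence through later iterates. This is checked by a backward recursion of the kind used in reverse-mode differentiation [4].

**Lemma 5** *Let $F:\mathbb R^m\times\mathbb R^d\to\mathbb R$ be convex, 1-Lipschitz, and nondecreasing in $v$. Put $V(v)=\min_{y\in[0,1]^d}F(v,y)$ and $B=[-1,4]^m$, and let $0<\eta,\delta<1$. There is a function $A$, determined by a single random sample, whose values are computed with $\mathrm{poly}(m,d,1/\eta,\log(1/\delta))$ evaluations of $F$. With probability at least $1-\delta$, it is convex and nondecreasing on $B$ and satisfies $V-\eta\le A\le V$ throughout $B$.*

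*Proof* Replacing $F$ by $\frac12[F+\operatorname{dist}_\infty(y,[0,1]^d)]$ halves $V$ and preserves the hypotheses. After adjusting $\eta$, we may thus assume that $F(v,y)\ge V(v)$ for all $y\in\mathbb R^d$. In this proof, $|\cdot|$ denotes the Euclidean norm and its operator norm. Set

$$\rho=\frac{\eta}{4d},\quad\alpha=\frac\rho2,\quad\beta=\frac{\rho^2}4,\quad\xi=\frac{\rho^5}{16d^2},\quad\kappa=\frac{d\alpha}\xi,\quad R=\frac{\sqrt d}\rho+2.$$

*Step 1: Smoothing.* For independent standard Gaussian vectors $Z,Z_1,\dots,Z_N$ in $\mathbb R^d$, let

$$G(v,y)=\mathbb E\,F(v,y+\rho Z),\qquad\hat F(v,y)=\frac1N\sum_{j=1}^NF(v,y+\rho Z_j).$$

Both functions are convex, 1-Lipschitz, nondecreasing in $v$, and at least $V$. All derivatives below are taken in $y$. Gaussian integration by parts gives, for unit vectors $e,e',e''$,

$$D^2G[e,e']=\rho^{-1}\mathbb E\big[\partial_eF\,\langle Z,e'\rangle\big],$$

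$$D^3G[e,e',e'']=\rho^{-2}\mathbb E\big[\partial_eF\,(\langle Z,e'\rangle\langle Z,e''\rangle-\langle e',e''\rangle)\big].$$

Hence $|\nabla G|\le1$, $0\preceq\nabla^2G\preceq\rho^{-1}I$, and the third derivative has norm at most $2\rho^{-2}$.

A function of a standard Gaussian vector with Euclidean Lipschitz constant $L$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$ [2, Theorem 5.6]. For fixed $(v,y)$, this applies to $\hat F$ with $L=\rho/\sqrt N$. A union bound over a grid of mesh $\xi^4/4$ shows that, with probability at least $1-\delta$,

$$|\hat F-G|\le\xi^4\quad\text{on }B\times\{|y|\le R\},\tag{8}$$

for a suitable $N=O\big(\xi^{-8}[(m+d)\log(R/\xi)+\log(1/\delta)]\big)$. Assume (8) from now on.

Let $v\in B$, $|y|\le R-1$ and $s\in\partial_y\hat F(v,y)$. For every unit vector $e$, comparison of the values at $y$ and $y+\xi^2e$ gives $\xi^2\langle s-\nabla G,e\rangle\le\xi^4/(2\rho)+2\xi^4$. Since $\rho\le1/4$,

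$$|s-\nabla G(v,y)|\le\xi^2/\rho.\tag{9}$$

*Step 2: Definition of $A$.* Put $K=\lceil\kappa/\beta^2+(2/\beta)\ln(2/(\rho\beta\eta))\rceil$ and $c_0=0$. For $k=0,\dots,K$, compute

$$F_{ki}^\pm=\hat F(v,c_k\pm\xi e_i),\qquad D_k=\sum_{i=1}^d\frac{F_{ki}^+-F_{ki}^-}{2\xi}e_i,$$

$$c_{k+1}=c_k-\alpha(D_k+\rho c_k),\qquad T_k=\frac1{2d}\sum_{i,\pm}F_{ki}^\pm+\frac\rho2|c_k|^2.$$

Since $|D_k|\le\sqrt d$, we have $|c_k|\le\sqrt d/\rho$. Thus (8) and (9) apply at all of these evaluation points. Define the constants

$$\chi_k=(1-2\beta)^k+\frac{4\sqrt d\,\xi^2}{\rho^4},\qquad\mu_K=1,\qquad\mu_{k-1}=(1-\beta+\kappa\chi_k)\mu_k,$$

and set

$$A(v)=\frac{\sum_{k=0}^K\mu_kT_k}{\sum_{k=0}^K\mu_k}-\eta.$$

*Step 3: Estimates along the iteration.* Fix $v\in B$ and let $Q(c)=G(v,c)+\rho|c|^2/2$. The eigenvalues of $\alpha\nabla^2Q$ lie in $[2\beta,1]$.

Choose a joint subgradient $(\nu_{ki}^\pm,s_{ki}^\pm)$ of $\hat F$ at $(v,c_k\pm\xi e_i)$. Monotonicity gives $\nu_{ki}^\pm\ge0$. Let $J_k$ be the matrix with rows $(s_{ki}^+-s_{ki}^-)/(2\xi)$, and let $\zeta_k=\frac1{2d}\sum_{i,\pm}s_{ki}^\pm+\rho c_k$. Taylor's theorem, (8) and (9) give

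$$|D_k-\nabla G(v,c_k)|\le\frac{\sqrt d\,\xi^2}{\rho^2},\quad|J_k-\nabla^2G(v,c_k)|\le\frac{2\sqrt d\,\xi}{\rho^2},\quad|\zeta_k-\nabla Q(c_k)|\le\frac{2\xi^2}{\rho^2}.$$

Integrating $\nabla^2Q$ from $c_k$ to $c_{k+1}$ and using the first estimate, we find

$$|\nabla Q(c_{k+1})|\le(1-2\beta)|\nabla Q(c_k)|+\sqrt d\,\xi^2/\rho^2.$$

Also $|\nabla Q(0)|\le1$. With $P_k=I-\alpha(J_k+\rho I)$, it follows that

$$|\nabla Q(c_k)|\le\chi_k,\qquad|\zeta_k|\le\chi_k,\qquad|P_k|\le1-\beta.\tag{10}$$

*Step 4: Convexity and monotonicity.* Let $\Delta$ denote the change in a computed quantity when $v$ is replaced by any $v'\in B$. The subgradient inequality gives

$$z_{ki}^\pm:=\Delta F_{ki}^\pm-\langle s_{ki}^\pm,\Delta c_k\rangle\ \ge\ \langle\nu_{ki}^\pm,v'-v\rangle.\tag{11}$$

In terms of these numbers,

$$\Delta c_{k+1}=P_k\Delta c_k-\frac\alpha{2\xi}\sum_i(z_{ki}^+-z_{ki}^-)e_i,\qquad\Delta T_k\ge\langle\zeta_k,\Delta c_k\rangle+\frac1{2d}\sum_{i,\pm}z_{ki}^\pm.$$

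Define $\pi_{K+1}=0$ and $\pi_k=\mu_k\zeta_k+P_k^{\mathsf T}\pi_{k+1}$. Since $\Delta c_0=0$, summation by parts yields

$$\sum_k\mu_k\Delta T_k\ \ge\ \sum_{k,i,\pm}\frac{\mu_k\mp\kappa\,\pi_{k+1,i}}{2d}\;z_{ki}^\pm.\tag{12}$$

We claim that $\kappa|\pi_{k+1}|\le\mu_k$ for $0\le k\le K$. This holds for $k=K$. If it holds for some $k\ge1$, then (10) gives

$$\kappa|\pi_k|\le\kappa\chi_k\mu_k+(1-\beta)\mu_k=\mu_{k-1},$$

which proves the claim.

The coefficients in (12) are therefore nonnegative, and they do not depend on $v'$. By (11), there is a vector $\nu\ge0$ with $A(v')\ge A(v)+\langle\nu,v'-v\rangle$ for all $v'\in B$. As $v$ was arbitrary, $A$ is a supremum of nondecreasing affine functions on $B$.

*Step 5: Accuracy.* Every $T_k$ is at least $V(v)$, so $A\ge V-\eta$. Evaluating $Q$ at a minimizer of $F(v,\cdot)$ in $[0,1]^d$ gives $\min Q\le V(v)+3\rho d/2$. Since $Q$ is $\rho$-strongly convex, (8) and (10) imply

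$$T_k\le\min Q+\frac{\chi_k^2}{2\rho}+2\xi\le V(v)+\frac\eta2+\frac{(1-2\beta)^k}\rho.$$

The choice of $\xi$ ensures that $\kappa\chi_k\le\kappa(1-2\beta)^k+\beta/2$. Hence $\mu_k\le\exp\big(\kappa/(2\beta)-\beta(K-k)/2\big)$, and

$$\frac1\rho\sum_k\mu_k(1-2\beta)^k\le\frac1{\rho\beta}\exp\Big(\frac\kappa{2\beta}-\frac{\beta K}2\Big)\le\frac\eta2.$$

Because $\sum_k\mu_k\ge1$, we conclude that $A\le V$. The number of evaluations is $2d(K+1)N$, which is polynomial as claimed. □

It remains to pass from the box $B$ to all McCormick objects.

**Theorem 3** *Let $d\le n$ and $0<\delta<1$. There is a randomized construction of a function $\ell$ that uses $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ evaluations per input. For every fixed residual, with probability at least $1-\delta$, the function $\ell$ is an $\varepsilon$-tight bound on all of $\mathbb R^{2n}$ with Lipschitz constant at most $14/\varepsilon$.*

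*Proof* If $r(0)>1$, then $S=\emptyset$ and we take $\ell\equiv2$. Otherwise, apply Lemma 5 to the bracket in (6) divided by $\Lambda$, with $\eta=\varepsilon/\Lambda$, and assume that it succeeds. Let $\bar w=\max(w,-1)$ componentwise, and let $\omega(w)=\max_iw_i$. Define

$$\ell(w)=\begin{cases}\Lambda\max\big(A(\bar w),\,2\omega(w)-2\big),&\omega(w)<4,\\ \Lambda(2\omega(w)-2),&\omega(w)\ge4.\end{cases}$$

Since $f(0,0)\le1$, we have $\Lambda A(\bar w)\le W(\bar w)\le\Lambda(1+\|\bar w\|_\infty)$ whenever $\omega(w)<4$. The second formula therefore holds on the whole open set $\{\omega>3\}$. Each formula is convex and nondecreasing, so $\ell$ has these properties locally, and hence globally. Lemma 3 gives the Lipschitz constant.

If $\operatorname{Encl}(w)\ne\emptyset$, then $\omega(w)\le1$. Moreover, $\operatorname{Encl}(\bar w)=\operatorname{Encl}(w)$, so Lemma 2 shows that $\ell$ is a bound. If $\ell(w)\le1$, then $\omega(w)<4$ and $\ell(w)\ge W(\bar w)-\varepsilon$. Tightness follows from Lemma 2 and $f(w,y)\le f(\bar w,y)$. □

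**Remark 4** The sample is drawn once and used for every input. All guarantees in Theorem 3, including validity, depend on the event (8). The polynomial has high degree, so this is a complexity result rather than a practical algorithm.

## 5 Lower Bounds

A *method* is a deterministic procedure that receives $w$, evaluates $r$ at objects of its choice, and returns a number. It is *$\varepsilon$-tight* if it computes an $\varepsilon$-tight bound for every residual, with $S=\{x\in X:r(x,-x)\le0\}$. The evaluated objects may be arbitrary. Let $w^0$ denote the full box, with $\mathbf x^{\rm cv}=\mathbf 0$ and $\mathbf x^{\rm cc}=\mathbf 1$.

### 5.1 Arbitrary Methods

The first bound shows that Theorem 1 is optimal up to a constant factor. Its proof does not use convexity or monotonicity of the output. For one probed variable, these requirements thus cost only a constant factor in the worst case.

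**Theorem 4** *Every $\varepsilon$-tight method needs at least $\log_{12}(1/(2\varepsilon))$ evaluations in the worst case, even if each evaluation also returns all subgradients.*

*Proof* For convex 1-Lipschitz $\varphi:\mathbb R\to\mathbb R$, the function

$$r_\varphi(w)=\varphi\Big(\frac{x_1^{\rm cv}+x_1^{\rm cc}}2\Big)+\frac{x_1^{\rm cv}-x_1^{\rm cc}}2$$

is a residual. Indeed, its subgradients have the two entries $(1\pm s)/2$ with $|s|\le1$, and zeros elsewhere. An evaluation reveals only the local behavior of $\varphi$ at a midpoint.

Run a method with $q$ evaluations on $w^0$. Put $\lambda_j=4^{-j}/2$ and $m_0=1/2$. If the $j$th midpoint is $\tau_j$, choose $m_j=m_{j-1}\pm\lambda_{j-1}/2$, moving away from $\tau_j$. Answer according to

$$\varphi_j=\max_{0\le i\le j}U_i,\qquad U_i(t)=3^{-i}(|t-m_i|-\lambda_i).$$

By induction, $|\tau_i-m_j|\ge2\lambda_j$ for $1\le i\le j$. Whenever $z=|t-m_j|\ge2\lambda_j$, we have

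$$U_{j+1}(t)\le3^{-j-1}(z+\lambda_j/4)<3^{-j}(z-\lambda_j)=U_j(t).$$

Hence $\varphi_q$ is consistent with all answers. Moreover, $\varphi_q(\tau_i)\ge U_q(\tau_i)\ge12^{-q}/2$. Since $|m_q-m_i|\le2\lambda_i/3$, we also have $m_q\in[0,1]$ and $\varphi_q(m_q)\le0$. Validity therefore forces an output of at most $1$.

Suppose that $\varepsilon<\varepsilon'<12^{-q}/2$. Then $\max(\varphi_q,\varepsilon')$ gives the same answers, but its violation exceeds $\varepsilon$ everywhere. Tightness forces an output greater than $1$, a contradiction. Thus $12^{-q}/2\le\varepsilon$. □

The next result shows that tightness on feasible inputs forces large values on infeasible ones. In particular, the Lipschitz constants in Theorems 2 and 3 have the optimal order.

**Theorem 5** *Let $n\ge2$ and $\varepsilon\le1/8$. There is a residual for a single linear inequality such that every $\varepsilon$-tight bound has Lipschitz constant at least $1/(16\varepsilon)$, and takes a value at least $1/(16\varepsilon)$ on a nonempty input.*

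*Proof* For the constraint $x_2\le8\varepsilon x_1$, take $r(w)=(x_2^{\rm cv}-8\varepsilon x_1^{\rm cc})/2$. Let $w(p)$ be obtained from $w^0$ by setting $x_2^{\rm cv}=x_2^{\rm cc}=p$. Validity gives $\ell(w(0))\le0$.

At $p=8\varepsilon$, formula (1) gives $8\varepsilon(1-y_1)\le2f(w(p),y)$ for every $y$. Tightness then implies $\ell(w(8\varepsilon))\ge3/4-\varepsilon\ge1/2$. By convexity, $\ell(w(1))\ge1/(16\varepsilon)$, while $\|w(1)-w(0)\|_\infty=1$. □

For the cheaper bound of Theorem 1, direct estimation of (3) gives only the Lipschitz constant $\prod_{k<K}(1+6b_k)=2^{O(\log^2(2/\varepsilon))}$. We do not claim that one operator is optimal in both respects.

### 5.2 Methods Composed of Monotone Stages

The composition lemma [15, Lemma 2] establishes inclusion monotonicity of an operator from that of each of its steps. The following definition captures black-box methods validated in this way. A state vector lists the convex values and negated concave values of any number of intermediate objects.

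**Definition 4** A method is *staged* if it computes $\Psi_T\circ\dots\circ\Psi_1(w)$, where

$$\Psi_k(s)=H_k\big(s,\,r(Q_{k1}(s)),\dots,r(Q_{kq_k}(s))\big).$$

Here the maps $H_k$ and $Q_{kj}$ are independent of $r$, each $H_k$ is nondecreasing in the residual values, and each $\Psi_k$ is nondecreasing in $s$ for every residual. The number of evaluations is $q=\sum_kq_k$.

No restriction is placed on the state dimension or on the work done within a stage.

**Theorem 6** *Every $\varepsilon$-tight staged method satisfies $q\ge(6\varepsilon)^{-d}$.*

*Proof* Put $\varepsilon'=1.1\varepsilon$. For $c\in[0,1]^d$, consider the residuals

$$r_*(w)=\varepsilon'+\frac1d\sum_{j\le d}\frac{x_j^{\rm cv}-x_j^{\rm cc}}2,\qquad r_c(w)=\frac1d\sum_{j\le d}\max(x_j^{\rm cv}-c_j,\;c_j-x_j^{\rm cc}).$$

If $m(w)$ is the vector of the first $d$ midpoints of $w$, then

$$r_c(w)-r_*(w)=\|m(w)-c\|_1/d-\varepsilon'.$$

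Run the method on $w^0$ with $r_*$. The violation always exceeds $\varepsilon$, so the output exceeds $1$. An $\ell_1$ ball of radius $d\varepsilon'$ has volume

$$(2d\varepsilon')^d/d!\le(2e\varepsilon')^d\le(6\varepsilon)^d.$$

If $q<(6\varepsilon)^{-d}$, some $c\in[0,1]^d$ lies outside all such balls around the queried midpoints. Then $r_*\le r_c$ at every object queried in this run.

Let $s_k^*$ and $s_k^c$ be the states in the runs with $r_*$ and $r_c$. They agree initially. If $s_{k-1}^*\le s_{k-1}^c$, the two monotonicity assumptions give

$$s_k^*=\Psi_k^{r_*}(s_{k-1}^*)\le\Psi_k^{r_c}(s_{k-1}^*)\le\Psi_k^{r_c}(s_{k-1}^c)=s_k^c.$$

The output for $r_c$ therefore also exceeds $1$. This contradicts validity, because $(c,0,\dots,0)$ is feasible for $r_c$. □

**Remark 5** Choosing a staged method at random does not remove the obstruction. For each choice, the method can succeed on both $r_*$ and $r_c$ only for a set of $c$ of volume at most $q(6\varepsilon)^d$. Success probability $3/4$ for every residual thus requires $q\ge\frac12(6\varepsilon)^{-d}$.

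For $d=1$, the order $1/\varepsilon$ is attained. Starting from $l_1$, take $\lceil2/\varepsilon\rceil$ steps $t\mapsto t+f(w,t)/2$. Each step is convex and nondecreasing in $(w,t)$ and fixes feasible values. If every observed violation exceeds $\varepsilon$, the result exceeds $1$.

## 6 Conclusion

The finite values that the extended rules assign to empty objects can be used to refine feasible inputs. Given a Lipschitz residual, they yield exactly convex refinement operators that reach, to any tolerance, the limit set by that residual. For one probed variable, the deterministic worst-case cost is $\Theta(\log(1/\varepsilon))$ evaluations, attained by the recursion (3). For several variables, the cost is polylogarithmic in fixed dimension, and polynomial in $n$ and $1/\varepsilon$ with randomization. Black-box compositions of monotone stages cannot attain either rate.

Two questions remain open. The first is whether a deterministic method can match the polynomial count of Theorem 3. The second is whether $O(\log(1/\varepsilon))$ evaluations and a Lipschitz constant of $O(1/\varepsilon)$ can be achieved together for one probed variable.

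## References

1. Aravkin, A.Y., Burke, J.V., Drusvyatskiy, D., Friedlander, M.P., Roy, S.: Level-set methods for convex optimization. Mathematical Programming **174**, 359–390 (2019)
2. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
3. Cao, H., Khan, K.A.: General convex relaxations of implicit functions and inverse functions. Journal of Global Optimization **86**, 545–572 (2023)
4. Griewank, A., Walther, A.: Evaluating Derivatives, 2nd edn. SIAM (2008)
5. Ho, N., Ren, T., Sanghavi, S., Sarkar, P., Ward, R.: An exponentially increasing step-size for parameter estimation in statistical models. arXiv:2205.07999 (2022)
6. Lhomme, O.: Consistency techniques for numeric CSPs. In: Proceedings of IJCAI, pp. 232–238 (1993)
7. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Mathematical Programming **10**, 147–175 (1976)
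8. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
9. Nesterov, Y., Spokoiny, V.: Random gradient-free minimization of convex functions. Foundations of Computational Mathematics **17**, 527–566 (2017)
10. Orseau, L., Hutter, M.: Line search for convex minimization. arXiv:2307.16560 (2023)
11. Radzik, T.: Newton's method for fractional combinatorial optimization. In: Proceedings of FOCS, pp. 659–669 (1992)
12. Scott, J.K., Barton, P.I.: Improved relaxations for the parametric solutions of ODEs using differential inequalities. Journal of Global Optimization **57**, 143–176 (2013)
13. Stuber, M.D., Scott, J.K., Barton, P.I.: Convex and concave relaxations of implicit functions. Optimization Methods and Software **30**, 424–460 (2015)
14. Wechsung, A., Scott, J.K., Watson, H.A.J., Barton, P.I.: Reverse propagation of McCormick relaxations. Journal of Global Optimization **63**, 1–36 (2015)
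15. Ye, J., Scott, J.K.: Extended McCormick relaxation rules for handling empty arguments representing infeasibility. Journal of Global Optimization **87**, 57–95 (2023)
16. Minimax-optimal root finding for monotone concave functions. Preprint, arXiv:2612.46638
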